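# A SHORT PROOF OF LUU'S KUHN–TUCKER CONDITION FOR LOCALLY LIPSCHITZ MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of D. V. Luu's necessary condition for a local Pareto minimum of a locally Lipschitz program in a Banach space. The hypotheses are his: continuously differentiable equality constraints and a constraint qualification of Maeda type. The required generalized gradients are obtained as Hahn–Banach extensions of a zero functional, with no compactness argument. When the cone generated by the data is weakly\* closed, the condition gives a positive multiplier for every objective.

*2020 Mathematics Subject Classification:* 90C46, 90C29.

*Keywords:* Pareto minimizer, constraint qualification, positive multipliers, generalized gradient, Hahn–Banach theorem.

## 1. Introduction

A multiplier rule for a multiobjective program may give some objectives the weight zero, and it then says nothing about them. Conditions that exclude this, and the arguments that produce positive weights, have been studied by many authors.

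Maeda [8] treats differentiable programs. Under his qualification the derivatives of all objectives vanish on a linearized cone, and a theorem of the alternative supplies the multipliers. Li [6] passes to locally Lipschitz data by means of a new theorem of the alternative and a core separation theorem; see also Giorgi–Jiménez–Novo [4]. Goberna–Kanzi [5] consider convex semi-infinite programs in $\mathbb R^n$. They obtain nonzero multipliers by strong separation and, under a further condition on the objectives, positive multipliers by proper separation.

Luu [7] works in a Banach space with inequality, equality and set constraints. His main result [7, Theorem 5.1] is a necessary condition under a qualification of Maeda type, called (CQII). Its proof has three stages:

1. a separation argument for each objective, based on the weak\* compactness of the generalized gradient;
2. the formula for the polar of an intersection of cones;
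3. a further separation argument, which computes the polar of the linearized cone.

Our aim is to prove this theorem more simply, with the same hypotheses and conclusion. The proof rests on one observation: *a sublinear function that vanishes on a convex cone $D$ is nonnegative on the subspace $D-D$.* The zero functional on that subspace therefore extends to a generalized gradient of each objective. The sum of these extensions is the element that the theorem requires.

Section 2 fixes the notation and states the classical facts we use. Section 3, which is independent of the main proof, shortens the derivation of Luu's other necessary condition from Clarke's multiplier rule. The main proof consists of Lemma 4.1 in Section 4 and Theorem 5.1 in Section 5, where we also compare it with the earlier arguments.

## 2. Preliminaries

Let $X$ be a real Banach space and $C\subset X$ a nonempty closed set. Put $L=\{1,\dots,r\}$, $I=\{1,\dots,m\}$ and $J=\{1,\dots,\ell\}$. Given locally Lipschitz functions $f_k$ $(k\in L)$, $g_i$ $(i\in I)$ and $h_j$ $(j\in J)$ on $X$, we study the problem

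$$
\min\,(f_1(x),\dots,f_r(x)),\qquad x\in M, \tag{MP}
$$

where

$$
M=\{x\in C:\ g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in J)\}.
$$

A point $\bar x\in M$ is a *local Pareto minimizer* if it has a neighbourhood in which no $x\in M$ satisfies $f_k(x)\le f_k(\bar x)$ for all $k\in L$ with at least one strict inequality. We write $I(\bar x)=\{i\in I: g_i(\bar x)=0\}$.

The *contingent cone* $K(S;\bar x)$ of a set $S\ni\bar x$ consists of all $v$ for which there are $t_n\downarrow0$ and $v_n\to v$ with $\bar x+t_nv_n\in S$. The polars of $A\subset X$ and $B\subset X^*$ are

$$
A^0=\{\xi\in X^*:\langle\xi,v\rangle\le0\ \ \forall v\in A\},\qquad
B^0=\{v\in X:\langle\xi,v\rangle\le0\ \ \forall \xi\in B\}.
$$

We denote Clarke's tangent cone [3, Section 2.4] by $T(C;\bar x)$ and its polar by $N_T(C;\bar x)$.

If $\varphi$ is Lipschitz near $\bar x$ with constant $\kappa$, its generalized directional derivative and generalized gradient are

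$$
\varphi^0(\bar x;v)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t,\qquad
\partial\varphi(\bar x)=\{\xi\in X^*:\xi\le\varphi^0(\bar x;\cdot)\}.
$$

The function $\varphi^0(\bar x;\cdot)$ is sublinear and at most $\kappa\|\cdot\|$. The set $\partial\varphi(\bar x)$ is nonempty and convex, and

$$
\varphi^0(\bar x;v)=\max\{\langle\xi,v\rangle:\xi\in\partial\varphi(\bar x)\}; \tag{2.1}
$$

see [3, Propositions 2.1.1 and 2.1.2]. If $\varphi$ is continuously Fréchet differentiable at $\bar x$, the mean value theorem gives $\varphi^0(\bar x;v)=\langle\nabla\varphi(\bar x),v\rangle$.

From functional analysis we need two textbook results (see [1, Chapter 5]).

**Hahn–Banach theorem.** *Let $p:X\to\mathbb R$ be sublinear. A linear functional defined on a subspace and dominated there by $p$ has a linear extension to $X$ dominated by $p$.*

**Bipolar theorem.** *Let $A\subset X$ and $B\subset X^*$ be convex cones containing $0$. Then $A^{00}$ is the norm closure of $A$, and $B^{00}$ is the weak\* closure $\overline B$ of $B$.*

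Formula (2.1) involves no compactness. It is the Hahn–Banach theorem applied to the functional $tv\mapsto t\varphi^0(\bar x;v)$ on $\mathbb Rv$.

## 3. The constraint qualification (CQI) and Lagrange multipliers

Consider the inclusion

$$
0\in\sum_{k\in L}\tau_k\partial f_k(\bar x)+\sum_{i\in I(\bar x)}\lambda_i\partial g_i(\bar x)+\sum_{j\in J}\mu_j\partial h_j(\bar x)+N_T(C;\bar x) \tag{3.1}
$$

in the unknowns $\tau_k\ge0$, $\lambda_i\ge0$ and $\mu_j\in\mathbb R$. The qualification (CQI) of [7], which is modelled on Chandra–Dutta–Lalitha [2], requires that for each $s\in L$ there be no nonzero solution $(\tau,\lambda,\mu)$ with $\tau_s=0$.

In this section only, we use Clarke's multiplier rule [3, Theorem 6.1.1], as Luu does. It states that when $r=1$, inclusion (3.1) has a nonzero solution at every local minimizer.

**Theorem 3.1** ([7, Theorem 3.1]). *If (CQI) holds at a local Pareto minimizer $\bar x$ of (MP), then (3.1) has a solution with $\tau_k>0$ for all $k\in L$.*

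*Proof.* The point $\bar x$ locally minimizes $f_1$ on $M$ under the additional active constraints $f_k(x)\le f_k(\bar x)$, $k\ne1$. Clarke's rule for this scalar problem gives a nonzero solution of (3.1). By (CQI), none of its components $\tau_s$ is zero. □

Setting $\lambda_i=0$ for $i\notin I(\bar x)$ gives the form with complementary slackness. The proof in [7] applies Clarke's rule to $r$ scalar problems and adds the resulting inclusions; as we have seen, one application is enough.

## 4. The constraint qualification (CQII)

From now on, as in [7, Section 5], each $h_j$ is assumed continuously Fréchet differentiable at $\bar x\in M$. For $s\in L$ put

$$
Q_s=\{x\in M:\ f_k(x)\le f_k(\bar x)\ \ (k\in L,\ k\ne s)\}.
$$

For a nonempty closed convex subcone $T$ of $K(C;\bar x)$, the *linearized cone* is

$$
\begin{aligned}
C_T(Q;\bar x)=\{v\in T:\ &f_k^0(\bar x;v)\le0\ (k\in L),\quad g_i^0(\bar x;v)\le0\ (i\in I(\bar x)),\\
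&\langle\nabla h_j(\bar x),v\rangle=0\ (j\in J)\}.
\end{aligned}
$$

The qualification (CQII) holds at $\bar x$ for $T$ if there are nonempty closed convex cones $T_s$ such that

$$
C_T(Q;\bar x)\subset T_s\subset K(Q_s;\bar x)\qquad(s\in L). \tag{4.1}
$$

The next lemma is the Lipschitz form of Maeda's observation. The estimate in its proof is standard; compare the opening of the proof of [7, Theorem 5.1] and [10, Lemma 2.1].

**Lemma 4.1.** *If $\bar x$ is a local Pareto minimizer of (MP) and (CQII) holds at $\bar x$ for $T$, then $f_s^0(\bar x;v)=0$ for all $s\in L$ and $v\in C_T(Q;\bar x)$.*

*Proof.* By (4.1) there are $t_n\downarrow0$ and $v_n\to v$ with $x_n=\bar x+t_nv_n\in Q_s$. Pareto minimality forces $f_s(x_n)\ge f_s(\bar x)$ for large $n$. If $\kappa$ is a Lipschitz constant of $f_s$ near $\bar x$, then for large $n$

$$
0\le\frac{f_s(x_n)-f_s(\bar x)}{t_n}\le\frac{f_s(\bar x+t_nv)-f_s(\bar x)}{t_n}+\kappa\|v_n-v\|.
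$$

Taking the upper limit gives $f_s^0(\bar x;v)\ge0$. The opposite inequality is part of the definition of $C_T(Q;\bar x)$. □

## 5. Optimality conditions

Let $B_T(\bar x)$ be the union of the sets

$$
\sum_{k\in L}\tau_k\partial f_k(\bar x)+\sum_{i\in I(\bar x)}\lambda_i\partial g_i(\bar x)+\sum_{j\in J}\mu_j\nabla h_j(\bar x)+T^0
$$

over all $\tau_k\ge0$, $\lambda_i\ge0$ and $\mu_j\in\mathbb R$. It is a convex cone containing $0$, because $\alpha A+\beta A=(\alpha+\beta)A$ for convex $A$ and $\alpha,\beta\ge0$.

**Theorem 5.1** ([7, Theorem 5.1]). *Suppose that $\bar x$ is a local Pareto minimizer of (MP), that each $h_j$ is continuously Fréchet differentiable at $\bar x$, and that (CQII) holds at $\bar x$ for $T$. Then*

$$
\Big(-\sum_{k\in L}\partial f_k(\bar x)\Big)\cap\overline{B_T(\bar x)}\ne\emptyset, \tag{5.1}
$$

*the closure being taken in the weak\* topology.*

*Proof.* Consider the convex cone $D=B_T(\bar x)^0\subset X$. The set $B_T(\bar x)$ contains $\partial f_k(\bar x)$ for $k\in L$, $\partial g_i(\bar x)$ for $i\in I(\bar x)$, $\pm\nabla h_j(\bar x)$ for $j\in J$, and $T^0$. Hence (2.1) and $T^{00}=T$ give

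$$
D\subset C_T(Q;\bar x). \tag{5.2}
$$

Fix $k\in L$. By subadditivity and Lemma 4.1,

$$
f_k^0(\bar x;u-v)\ \ge\ f_k^0(\bar x;u)-f_k^0(\bar x;v)=0\qquad(u,v\in D). \tag{5.3}
$$

Thus $f_k^0(\bar x;\cdot)$ dominates the zero functional on the subspace $D-D$. By the Hahn–Banach theorem, that functional has a linear extension $\xi_k\le f_k^0(\bar x;\cdot)$ to $X$. Since $f_k^0(\bar x;\cdot)$ is at most a multiple of the norm, $\xi_k$ is continuous, and so $\xi_k\in\partial f_k(\bar x)$.

The functional $-\sum_{k\in L}\xi_k$ vanishes on $D$. It therefore lies in $D^0=B_T(\bar x)^{00}=\overline{B_T(\bar x)}$. □

The multiplier rule follows as in [7].

**Corollary 5.2** ([7, Corollaries 5.2 and 5.3]). *In addition to the hypotheses of Theorem 5.1, suppose that $B_T(\bar x)$ is weakly\* closed. Then there are $\bar\tau_k>0$, $\bar\lambda_i\ge0$ and $\bar\mu_j\in\mathbb R$ such that $\bar\lambda_ig_i(\bar x)=0$ for all $i\in I$ and*

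$$
0\in\sum_{k\in L}\bar\tau_k\partial f_k(\bar x)+\sum_{i\in I}\bar\lambda_i\partial g_i(\bar x)+\sum_{j\in J}\bar\mu_j\nabla h_j(\bar x)+T^0.
$$

*When $T=T(C;\bar x)$, the last term is $N_T(C;\bar x)$.*

*Proof.* By (5.1), some element of $-\sum_k\partial f_k(\bar x)$ lies in $B_T(\bar x)$, say with coefficients $\tau_k,\lambda_i,\mu_j$. Since $\partial f_k(\bar x)+\tau_k\partial f_k(\bar x)=(1+\tau_k)\partial f_k(\bar x)$, we may take $\bar\tau_k=1+\tau_k$, $\bar\mu_j=\mu_j$, $\bar\lambda_i=\lambda_i$ for $i\in I(\bar x)$, and $\bar\lambda_i=0$ otherwise. □

**Remark 5.3.** The first two stages of Luu's proof are absent here, and the auxiliary cones $T_s$ play no part beyond the inclusion $C_T(Q;\bar x)\subset K(Q_s;\bar x)$. Of the third stage only (5.2) and the bipolar theorem remain. This use of polarity is familiar from Farkas lemmas for sublinear functions; see, for example, [9].

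**Remark 5.4.** The shortest other route to (5.1) that we know adapts the strong separation argument of [5, Theorem 2]: one assumes that the two sets in (5.1) are disjoint and separates them. That route also needs (2.1), the bipolar theorem, (5.2) and Lemma 4.1. In addition it needs the Banach–Alaoglu theorem, to make $\sum_k\partial f_k(\bar x)$ weakly\* compact, and the strong separation of a compact convex set from a closed one in the weak\* topology.

Inequality (5.3) replaces both of these by the extension theorem that already underlies (2.1). The two routes are of similar length, but the present one is direct and uses fewer tools. It also identifies the generalized gradients that serve in (5.1): any choice of $\xi_k\in\partial f_k(\bar x)$ vanishing on $D$ will do.
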